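\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Regret Proof for Residual Bootstrap Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the logarithmic regret bound stated by Wang, Yu, Hao and Cheng for residual bootstrap exploration (\texttt{ReBoot}) in Gaussian multi-armed bandits. It consists of a standard counting argument and two elementary integrals, and it uses no good events, chi-square tail bounds or Mills ratio estimates. The resulting bound implies the original one with its printed constants. It also holds on a larger range of the tuning parameter, $\sigma_a\ge\sqrt{3/2}$ in place of $\sigma_a>3/2$. Below this range the regret can grow polynomially.
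\end{abstract}

\section{Introduction}

A bandit algorithm has to keep trying arms that look bad, because the best arm may have started with unlucky rewards. Randomized algorithms do this by adding noise to each sample mean. In \texttt{ReBoot}, due to \citet{wang2020}, the noise is a randomly weighted average of the residuals of the arm and of two artificial residuals. Their main theorem says that this gives logarithmic regret for Gaussian rewards.

The variance of this noise is random and unbounded. The original analysis handles it by restricting to events on which both the sample mean and the residual sum of squares are typical. This produces six error terms, and the proof uses eleven lemmas and an imported regret decomposition. It is natural to ask:
\begin{center}
\emph{Can the bound be proved without showing that the bootstrap variance concentrates?}
\end{center}
It can. Two deterministic inequalities for the variance are enough.

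\medskip
\noindent\textbf{Our contributions:}
\begin{itemize}
\item We prove Theorem~1 of \citet{wang2020} at full strength from two short lemmas. The first is a Chernoff bound that averages over rewards and bootstrap weights together. The second controls underestimation of the best arm by inscribing a rectangle under the normal density. The whole proof is display~\eqref{eq:sandwich} and Appendices~\ref{app:main} and~\ref{app:lemmas}.
\item The same proof gives smaller constants and covers every $\sigma_a^2\ge 3/2$. A separate observation, which the proof does not use, shows that this range is exact.
\end{itemize}

\noindent\textbf{Related Works.}
The counting argument is not new. Charging suboptimal pulls to the odds of underestimating the best arm is due to \citet{agrawal2013}. General versions are Theorem~1 of \citet{kveton2019}, which \citet{wang2020} invoke, and Theorem~36.2 of \citet{lattimore2020}. We prove the few lines of it that we need.

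The closest argument to ours is that of \citet{honda2014}, for Thompson sampling with unknown variances. As they do, we classify rounds by the largest index, split the odds according to whether the sample mean is above the threshold, and use the distance between the threshold and the true mean when integrating. They then estimate the pieces through separate events for the mean and variance, tail bounds for the $t$-distribution and a double integral. They also show that too little exploration causes polynomial regret, by the mechanism that we use in Proposition~\ref{prop:sharp}.

For Gaussian indices of deterministic variance $1/(\rho s)$ after $s$ pulls, with $1/2<\rho<1$, \citet{jin2021} bound the summed odds up to an unspecified constant. \citet{jin2022} treat variance $1/s$ by adding a lower confidence bound to the decomposition. \citet{baudry2023} give general sufficient conditions on sampling probabilities. Among bootstrap methods, \citet{wu2022} extend \texttt{ReBoot} to linear bandits, and \citet{wan2023} analyze a multiplier bootstrap for sub-Gaussian rewards using good events. These results concern other algorithms, and we know of no other proof of the theorem considered here. Chernoff's method and the rectangle bound are both classical. Our contribution is to apply them so that they replace all the remaining estimates.

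\medskip
\noindent\textbf{Notations.}
Let $[n]=\{1,\dots,n\}$, and let $I\{\cdot\}$ be an indicator. The density and distribution function of $N(0,1)$ are $\phi$ and $\Phi$. Logarithms are natural.

\section{Residual Bootstrap Exploration (\texttt{ReBoot})}

\textbf{Problem setup.}
The $i$-th pull of arm $k\in[K]$ returns $Y_{k,i}=\mu_k+\xi_{k,i}$, where the $\xi_{k,i}$ are independent $N(0,1)$ variables, all drawn in advance. Arm~1 has the largest mean, and $\Delta_k=\mu_1-\mu_k$. Write $I_t$ for the arm pulled in round $t$, and $T_{k,t}$ for the number of pulls of arm $k$ in the first $t$ rounds. The regret is
\[
R(T)=\sum_{k:\Delta_k>0}\Delta_k\,E[T_{k,T}].
\]

\subsection{Algorithm \texttt{ReBoot}}

The algorithm has one parameter $\sigma_a>0$, called the exploration aid unit. It pulls arm $t$ in round $t\le K$. In a round $t>K$, an arm $k$ with $s=T_{k,t-1}$ rewards has sample mean $\bar Y_{k,s}$, residuals $e_i=Y_{k,i}-\bar Y_{k,s}$ for $i\in[s]$, and pseudo residuals $e_{s+1}=-e_{s+2}=\sigma_a\sqrt{s+2}$. Its index is
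\[
\hat\mu^*_{k,t}=\bar Y_{k,s}+\frac1{s+2}\sum_{i=1}^{s+2}w_ie_i ,
\]
with fresh independent weights $w_i$ for each arm and round. The arm with the largest index is pulled. As in the regret analysis of \citet{wang2020}, the weights are $N(0,1)$; see Remark~\ref{rem:weights}.

\subsection{The index under Gaussian weights}

Let $\mathrm{RSS}_{k,s}=\sum_{i=1}^s(Y_{k,i}-\bar Y_{k,s})^2$. A linear combination of the weights is normal. Hence, without changing the law of the process, we may take $\hat\mu^*_{k,t}=\theta_{k,s,t}$ with $s=T_{k,t-1}$, where
\begin{equation}\label{eq:index}
\theta_{k,s,t}=\bar Y_{k,s}+\sqrt{V_{k,s}}\,Z_{k,t},
\qquad
V_{k,s}=\frac{\mathrm{RSS}_{k,s}}{(s+2)^2}+\frac{2\sigma_a^2}{s+2},
\end{equation}
and the $Z_{k,t}$ are $N(0,1)$, independent of each other and of the rewards. Note that $\theta_{k,s,t}$ is defined for all $s,t\ge1$, whether or not the algorithm uses it. Ties between indices have probability zero.

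If $\sigma_a^2\ge3/2$, then for every outcome and every $s\ge1$,
\begin{equation}\label{eq:sandwich}
\frac1s\;\le\;V_{k,s}\;\le\;\frac1{s^2}\sum_{i=1}^s\big(\xi_{k,i}^2+2\sigma_a^2\big).
\end{equation}
The left inequality holds because $3/(s+2)\ge1/s$. The right one holds because the sample mean minimizes the sum of squared deviations, so that $\mathrm{RSS}_{k,s}\le\sum_{i=1}^s\xi_{k,i}^2$.

\section{Regret Analysis}

\subsection{Gaussian \texttt{ReBoot}}

\begin{theorem}\label{thm:main}
Let the rewards of arm $k$ be $N(\mu_k,1)$, and let $\sigma_a^2\ge3/2$. For every $T\ge1$, \texttt{ReBoot} satisfies
\begin{equation}\label{eq:new}
R(T)\le\sum_{k:\Delta_k>0}\Delta_k\left[1+\left\{\frac{32}{\Delta_k}+\frac{128\sigma_a^2+32}{\Delta_k^2}\right\}\log T\right].
\end{equation}
In particular, for $\sigma_a>1.5$,
\begin{equation}\label{eq:old}
R(T)\le\sum_{k:\Delta_k>0}\Delta_k\Big[6+\big\{C_1(\sigma_a)+C_2(\sigma_a)\Delta_k^{-2}\big\}\log T\Big],
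\end{equation}
where
\[
C_1(\sigma_a)=8(2\sigma_a^2-1)^{-1},\qquad
C_2(\sigma_a)=128\sigma_a^2\Big(3.1+2\big(1-2.25\sigma_a^{-2}\big)^{-1/2}\Big).
\]
\end{theorem}

Inequality~\eqref{eq:old} is Theorem~1 of \citet{wang2020}. The proof is in Appendix~\ref{app:main}, and Section~\ref{sec:scheme} explains its two ingredients.

\begin{corollary}
If $\sigma_a=1.7$ and all gaps are at most $1$, then
\[
R(T)\le\sum_{k:\Delta_k>0}\Big(\Delta_k+\frac{434\log T}{\Delta_k}\Big).
\]
\end{corollary}
\begin{proof}
In~\eqref{eq:new}, use $32/\Delta_k\le32/\Delta_k^2$ and $128\cdot1.7^2+64<434$.
\end{proof}

\noindent\textbf{Compare to the original proof.}
The argument here also supplies constants that the original argument, as printed, does not justify. The proof of Lemma~1 of \citet{wang2020} replaces $[1-\Phi(\sqrt{2\pi})]^{-1}\approx164$ by $1.1$. It also evaluates $E[e^{\lambda\chi_1^2}]$, at $\lambda=9/(4\sigma_a^2)$, as $(1-\lambda)^{-1/2}$. The correct value is $(1-2\lambda)^{-1/2}$ for $\lambda<1/2$, and it is infinite when $\sigma_a\le3/\sqrt2$. Theorem~\ref{thm:main} shows that their regret bound is nevertheless true as stated.

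\subsection{Discussion on the exploration aid unit $\sigma_a$}

The condition $\sigma_a^2\ge3/2$ says that the variance of the perturbation is never below the variance $1/s$ of the sample mean. It cannot be relaxed.

\begin{proposition}\label{prop:sharp}
If $K=2$, $\Delta_2>0$ and $0<\sigma_a^2<3/2$, then $R(T)\ge T^{1-2\sigma_a^2/3-o(1)}$ as $T\to\infty$.
\end{proposition}

The proof is in Appendix~\ref{app:sharp}.

\subsection{Proof Scheme}\label{sec:scheme}

Place a threshold midway between $\mu_k$ and $\mu_1$. When arm $k$ is pulled, either all indices are at most the threshold, or the index of arm $k$ exceeds it. Let $a_k$ and $b_k$ bound the expected numbers of pulls of these two kinds.

\medskip
\noindent\textbf{Roadmap of bounding $a_k$.}
The counting argument bounds $a_k$ by a sum over $s$ of the expected odds that the index of arm~1 falls below the threshold after $s$ pulls. The delicate case is a sample mean below the threshold. There, the lower bound in~\eqref{eq:sandwich} removes the random variance, and a rectangle of well-chosen width reduces the expectation to the integral of an exponential. The result is of order $1/(s\Delta_k^2)$ for every $s$, so the sum is harmonic.

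\medskip
\noindent\textbf{Roadmap of bounding $b_k$.}
A union bound over rounds requires only the unconditional tail of $\theta_{k,s,t}$. The upper bound in~\eqref{eq:sandwich} is a sum of independent terms. The moment generating function of the index is therefore at most the $s$-th power of a one-dimensional Gaussian integral.

\section{Conclusion}

The regret bound for Gaussian \texttt{ReBoot} depends on the bootstrap variance only through~\eqref{eq:sandwich}. The same proof therefore covers any index of the form $\bar Y_{k,s}+\sqrt{V_{k,s}}Z_{k,t}$ whose variance is a function of the arm's observed rewards and obeys these two inequalities. Gaussian Thompson sampling with a flat prior, where $V_{k,s}=1/s$, is one example.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Step 0: Notation and preparation.}
Fix $k$ with $\Delta_k>0$. If $T\le K$, then $T_{k,T}\le1$, which gives~\eqref{eq:new}. So assume $T>K\ge2$, and note that $\log T\ge1$. Put
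\[
\varepsilon=\frac{\Delta_k}2,\qquad
\tau=\mu_1-\varepsilon=\mu_k+\varepsilon,\qquad
m=\frac{8\sigma_a^2+4\varepsilon}{\varepsilon^2},
\]
\[
Q_s=\Phi\bigg(\frac{\bar Y_{1,s}-\tau}{\sqrt{V_{1,s}}}\bigg),\qquad
N_s=\frac{1-Q_s}{Q_s}.
\]
Thus $Q_s$ is the probability that $\theta_{1,s,t}>\tau$, given the rewards. Counting the initial pull separately, we have $E[T_{k,T}]\le1+a_k+b_k$, where
\[
a_k=\sum_{t=K+1}^TP\Big(\max_j\hat\mu^*_{j,t}\le\tau\Big),\qquad
b_k=\sum_{t=K+1}^TP\big(I_t=k,\ \hat\mu^*_{k,t}>\tau\big).
\]

\paragraph{Step 1: Bounding $a_k$.}
Let $P_t$ denote probability conditional on all rewards and on all $Z_{j,u}$ with $u<t$. Under $P_t$, the count $s=T_{1,t-1}$ is fixed and the indices of round $t$ are independent. Let $q=P_t(\max_{j\ne1}\hat\mu^*_{j,t}\le\tau)$. Arm~1 is pulled whenever its index is the only one above $\tau$, so
\[
P_t\Big(\max_j\hat\mu^*_{j,t}\le\tau\Big)=(1-Q_s)\,q=N_s\,Q_s\,q\le N_s\,P_t(I_t=1).
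\]
Different pulls of arm~1 have different values of $T_{1,t-1}$. Taking expectations, summing over $t$ and applying Lemma~\ref{lem:odds} gives
\[
a_k\le E\bigg[\sum_{t=K+1}^TN_{T_{1,t-1}}I\{I_t=1\}\bigg]
\le\sum_{s=1}^TE[N_s]
\le\sum_{s=1}^T\Big(2e^{-s/m}+\frac4{s\varepsilon^2}\Big)
\le2m+\frac{4(1+\log T)}{\varepsilon^2}.
\]

\paragraph{Step 2: Bounding $b_k$.}
For each $s\ge1$, consider the rounds $t\in(K,T]$ with $I_t=k$, $T_{k,t-1}=s$ and $\hat\mu^*_{k,t}>\tau$. Their number is at most $1$, and it is also at most $\sum_{t=1}^TI\{\theta_{k,s,t}>\tau\}$. By Lemma~\ref{lem:tail},
\[
b_k\le\sum_{s\ge1}\min\{1,Te^{-s/m}\}
\le\int_0^\infty\min\{1,Te^{-x/m}\}\,dx=m(1+\log T).
\]

\paragraph{Step 3: Bounding the regret $R(T)$.}
Since $\log T\ge1$,
\[
E[T_{k,T}]\le1+\Big(4m+\frac8{\varepsilon^2}\Big)\log T
=1+\Big(\frac{32}{\Delta_k}+\frac{128\sigma_a^2+32}{\Delta_k^2}\Big)\log T,
\]
which proves~\eqref{eq:new}. The AM--GM inequality gives $32/\Delta_k\le4/\sigma_a^2+64\sigma_a^2/\Delta_k^2$. So~\eqref{eq:old} follows from~\eqref{eq:new}, because for $\sigma_a>1.5$ we have $4/\sigma_a^2\le C_1(\sigma_a)$ and $192\sigma_a^2+32\le224\sigma_a^2\le C_2(\sigma_a)$. \qed

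\section{Technical Lemmas}\label{app:lemmas}

We keep the notation of Step~0 and the assumption $\sigma_a^2\ge3/2$.

\begin{lemma}[Tails of the index]\label{lem:tail}
For every arm $j$ and all fixed $s,t\ge1$, each of $P(\theta_{j,s,t}\ge\mu_j+\varepsilon)$ and $P(\theta_{j,s,t}\le\mu_j-\varepsilon)$ is at most $e^{-s/m}$.
\end{lemma}

\begin{proof}
Let $|\eta|\le1/2$ and $u=\eta^2/(1-\eta^2)$, so that $u\le\frac43\eta^2\le\sigma_a^2\eta^2$. For $\xi\sim N(0,1)$, completing the square gives
\[
E\big[e^{\eta\xi+\eta^2\xi^2/2}\big]=\sqrt{1+u}\;e^{u/2}\le e^u\le e^{\sigma_a^2\eta^2}.
\]
Integrate out $Z_{j,t}$ in~\eqref{eq:index}, and then use the upper bound in~\eqref{eq:sandwich}:
\[
E\big[e^{\eta s(\theta_{j,s,t}-\mu_j)}\big]
=E\bigg[\exp\Big(\eta\sum_{i=1}^s\xi_{j,i}+\frac{\eta^2s^2V_{j,s}}2\Big)\bigg]
\le\Big(e^{\sigma_a^2\eta^2}E\big[e^{\eta\xi+\eta^2\xi^2/2}\big]\Big)^s
\le e^{2\sigma_a^2\eta^2s}.
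\]
Take $\eta=\pm\varepsilon/(4\sigma_a^2+2\varepsilon)$, so that $|\eta|\le1/2$ and $2\sigma_a^2|\eta|\le\varepsilon/2$. By Markov's inequality, each tail is at most $e^{-s|\eta|(\varepsilon-2\sigma_a^2|\eta|)}\le e^{-s|\eta|\varepsilon/2}=e^{-s/m}$.
\end{proof}

\begin{lemma}[Odds of underestimation]\label{lem:odds}
For every $s\ge1$, $\;E[N_s]\le2e^{-s/m}+4/(s\varepsilon^2)$.
\end{lemma}

\begin{proof}
Put $h=\varepsilon\sqrt s/2$ and $X=\sqrt s\,(\bar Y_{1,s}-\tau)$. Then $X\sim N(2h,1)$ and $Q_s=\Phi\big(X/\sqrt{sV_{1,s}}\big)$. If $X\ge0$, then $Q_s\ge1/2$. If $X<0$, then $Q_s\ge\Phi(X)$, since $sV_{1,s}\ge1$ by~\eqref{eq:sandwich}. Hence
\[
N_s\le2(1-Q_s)+\frac{I\{X<0\}}{\Phi(X)}.
\]
By Lemma~\ref{lem:tail}, the first term has expectation $2P(\theta_{1,s,t}\le\mu_1-\varepsilon)\le2e^{-s/m}$. For $x<0$, the density $\phi$ is increasing on $[x-h,x]$, so $\Phi(x)\ge h\,\phi(x-h)$. The second term therefore has expectation
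\[
\int_{-\infty}^0\frac{\phi(x-2h)}{\Phi(x)}\,dx
\le\frac1h\int_{-\infty}^0\frac{\phi(x-2h)}{\phi(x-h)}\,dx
=\frac1h\int_{-\infty}^0e^{hx-3h^2/2}\,dx
\le\frac1{h^2}=\frac4{s\varepsilon^2}.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

This section is not needed for Theorem~\ref{thm:main}. Let $v=\sqrt{2\sigma_a^2/3}<1$. Until arm~1 is pulled a second time, the two indices in round $t\ge3$ are $\theta_{1,1,t}=Y_{1,1}+vZ_{1,t}$ and $\theta_{2,t-2,t}$.

By the strong law, $\bar Y_{2,s}\to\mu_2$ and $sV_{2,s}\to1+2\sigma_a^2$ almost surely. By the Borel--Cantelli lemma, $Z_{2,t}/\sqrt t\to0$ almost surely. Thus $\theta_{2,t-2,t}\to\mu_2$ almost surely, and there is a constant $c$ such that the event $A=\{\inf_{t\ge3}\theta_{2,t-2,t}>c\}$ has probability at least $1/2$.

Let $z=\sqrt{2\log T}$. Since $1-\Phi(z)\le\frac12e^{-z^2/2}$, the event $B=\{\max_{t\le T}Z_{1,t}\le z\}$ has probability at least $1/2$. For large $T$, the event $C=\{Y_{1,1}\le c-vz\}$ has probability
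\[
\Phi(c-\mu_1-vz)\ge\phi(c-\mu_1-vz-1)=T^{-v^2-o(1)}.
\]
The three events are independent, and on their intersection arm~2 is pulled in all of the rounds $2,\dots,T$. Hence $R(T)\ge\frac14\Delta_2(T-1)P(C)\ge T^{1-v^2-o(1)}$. \qed

\begin{remark}\label{rem:weights}
\citet{wang2020} define the algorithm for general weights of mean zero and variance one, and their proof takes the weights to be Gaussian. Some such restriction is necessary. With Rademacher weights, the index of arm~1 after one pull never exceeds $Y_{1,1}+2\sigma_a/\sqrt3$. By the Cauchy--Schwarz inequality, every index of arm~2 is at least $\inf_s\{\bar Y_{2,s}-\sqrt{(s+2)V_{2,s}}\}$, which is almost surely finite and independent of $Y_{1,1}$. So with positive probability arm~1 is never pulled again, and the regret is linear for every $\sigma_a$.
\end{remark}

\end{document}
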